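# The Price of Planning in a Learned Model: Tight Sample Complexity Bounds for Constrained MDPs with Multiple Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to solve a Constrained Markov Decision Process (CMDP) from a generative model is to estimate the transition kernel and then solve the estimated problem accurately. With one constraint this is minimax optimal. We determine its cost with $d$ constraints, over **all** estimators that do not see the task. Let $H=1/(1-\gamma)$. Let $\Delta=\epsilon$ under relaxed feasibility, and $\Delta=\epsilon\zeta/H$ under strict feasibility with Slater constant $\zeta$.

If all constraint thresholds are shifted by the same amount, as in existing algorithms, the sample complexity is $\tilde\Theta(\min\{d,S\}\,SAH^3/\Delta^2)$. If the shifts may differ, it is $\tilde\Theta(\sqrt d\,SAH^3/\Delta^2)$ for $d\le S$ and small $\Delta$, and Gaussian shifts attain this rate. The lower bounds allow adaptive sampling, small reward perturbations and the most favourable tie-breaking. The loss is caused by accurate planning: for fixed $\gamma$ and $\epsilon$, planning with a common shift to tolerance $\tau$ costs $\tilde\Theta(SA\min\{d,S,\tau^{-2}\})$ samples.

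## 1 Introduction

Much of Reinforcement Learning (RL) separates learning from planning. A model of the environment is fitted to data, and a planner then treats that model as the truth. This principle is called *certainty equivalence*. For Markov Decision Processes (MDPs) with a generative model it is minimax optimal, even when there are too few samples to learn the next-state distributions in total variation.

Applications usually add safety or budget requirements, which CMDPs express as constraints (Altman, 1999). Certainty equivalence remains optimal for one constraint (Vaswani et al., 2022). For $d$ constraints, Buckley, Papathanasiou and Spanopoulos (2025) obtain bounds that are larger by a factor $d$ under relaxed feasibility and $d^3$ under strict feasibility. They ask for logarithmic dependence on $d$, and for the cost of estimating the Slater constant.

Their factor $d$ comes from a union bound over Lagrange multipliers, so one might expect a sharper analysis or a better estimator to remove it. We show that neither can. A set of $d$ constraints can force an accurate planner to align its policy with $\Omega(d)$ separate errors of the model, whatever those errors are.

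Our contributions are the following.

- With a common threshold shift, every accurate certainty-equivalence method loses a factor $\min\{d,S\}$. We match this bound in both feasibility settings, which also reduces $d^3$ to $d$ (Theorem 3).
- Gaussian noise on the thresholds reduces the factor to $\sqrt d$, and no task-independent choice of shifts does better (Theorem 4).
- We determine how the factor grows with planning accuracy. We also show that the Slater constant can be estimated with only logarithmic dependence on $d$ (Proposition 5).

## 2 Related Work

Among model-free methods, Bai et al. (2022) obtain strict feasibility at a cost linear in $d$. Jin and Sidford (2020) treat constrained mixing average-reward MDPs by stochastic mirror descent, and there the number of constraints is added to the number of state-action pairs instead of multiplying it. Our lower bounds do not apply to such methods.

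On the model-based side, optimality for MDPs is due to Azar et al. (2013), Agarwal et al. (2020) and Li et al. (2020). HasanzadeZonuzy et al. (2021) handle many constraints with an extra factor $S$. Wang (2026) shows that one empirical model supports all convex combinations of $d$ rewards at a cost logarithmic in $d$. Our results show that $d$ constraints behave very differently from $d$ rewards. Dann et al. (2026) compare likelihood-based simulators with policy-aware ones. The closest works to ours are Vaswani et al. (2022) and Buckley et al. (2025), neither of which has a lower bound that grows with $d$.

Several ideas are borrowed. The overfitting of exact empirical optimizers parallels Feldman (2016). Our hard kernels resemble those of Jin et al. (2020) and Wang (2026), although the tasks placed on them are new. The upper bounds use the absorbing-model device of Agarwal et al. (2020), the total-variance argument of Azar et al. (2013), and Maurey's sampling argument, which Wang also uses. Threshold noise acts on the dual problem as *objective perturbation* (Chaudhuri et al., 2011; Kifer et al., 2012). The principle that such stability implies generalization comes from adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016).

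## 3 Problem Formulation

### 3.1 CMDP Definition

There are $S$ states, $A$ actions, a discount factor $\gamma$ and an unknown kernel $P$. Put $H=1/(1-\gamma)$. A *task* consists of an initial distribution $\rho$, functions $r,c_1,\dots,c_d$ from state-action pairs to $[0,1]$, and thresholds $b\in\mathbb R^d$.

A *policy* is a finite mixture of stationary randomized policies, with the component drawn once at the start. Its normalized discounted occupancy measure is $\mu^\pi$, with state marginal $\nu^\pi$. Its value for a reward $l$ is $V_l^\pi(\rho)=H\langle\mu^\pi,l\rangle$. Occupancy measures form a polytope, and each is attained by a stationary policy (Altman, 1999). The problem is

$$V^*=\max_\pi V_r^\pi(\rho)\quad\text{s.t.}\quad V^\pi_{c_i}(\rho)\ge b_i\quad\forall i\in[d].$$

Its Slater constant is $\zeta^*=\max_\pi\min_i\,(V^\pi_{c_i}(\rho)-b_i)$. Hats denote quantities computed in a model $\hat P$.

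### 3.2 Relaxed & Strict Feasibility Settings

Fix $\epsilon\in(0,H]$. A policy is *correct* if $V_r^\pi(\rho)\ge V^*-\epsilon$ and it meets the constraints in the following sense.

- **Relaxed feasibility.** The task is feasible, and we require $V^\pi_{c_i}(\rho)\ge b_i-\epsilon$ for all $i$. Set $\Delta=\epsilon$.
- **Strict feasibility.** The task has $\zeta^*\ge\zeta$ for a given $\zeta\in(0,H]$, and we require $V^\pi_{c_i}(\rho)\ge b_i$ for all $i$. Set $\Delta=\epsilon\zeta/H$.

For $d=1$ the minimax rate in both settings is $\tilde\Theta(SAH^3/\Delta^2)$ (Vaswani et al., 2022). We write $D=\Delta/H$. Tildes hide polylogarithmic factors in $S,A,H,d,1/\Delta,1/\delta$ and $1/\tau$, where $\tau$ is defined next. The letters $c,C$ denote small and large absolute constants.

### 3.3 Sample Complexity

**Definition 1.** A *certainty-equivalence (CE) method* with perturbation $\omega\ge0$ and tolerance $\tau\ge0$ has two parts.

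1. An **estimator**, which does not see the task, queries the generative model adaptively at most $N_{\rm tot}$ times. It outputs an arbitrary kernel $\hat P$ and a shift $\kappa\in[-\Delta,\Delta]^d$.
2. A **planner** receives the task and chooses any $r_p$ with $\|r_p-r\|_\infty\le\omega$. It either gives up or returns a $\tau$-solution of

$$\max_\pi \hat V^\pi_{r_p}(\rho)\quad\text{s.t.}\quad \hat V^\pi_{c_i}(\rho)\ge b_i+\kappa_i\quad\forall i\in[d].\tag{1}$$

A $\tau$-solution violates each constraint of (1) by at most $\tau$, and no feasible policy exceeds its objective by more than $\tau$. The method has a *common shift* if all $\kappa_i$ are equal. It is *$\delta$-correct* if, for every kernel and every task of the given setting, it returns a correct policy with probability at least $1-\delta$.

Correctness is required for one fixed task at a time. In the lower bounds, the planner may even use the true $P$ to choose $r_p$ and to select among $\tau$-solutions.

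**Conventions for the lower bounds.** In the relaxed setting, put $\zeta=50\epsilon$. We assume $A\ge4$, $\gamma\ge1/2$, $\epsilon,\zeta\le cH$ and $\delta\le1/(48SA)$, and we fix an integer $64\le k\le\min\{d,S\}$. A method is *$\Lambda$-accurate* if

$$\tau\le\frac{\Delta^3}{H^2\Lambda},\qquad \omega\le\min\Big\{\frac\Delta H,\ \frac{\Delta}{12\zeta\Lambda}\Big\}.\tag{2}$$

Exact planning without reward perturbation satisfies (2) for every $\Lambda$.

## 4 Methodology

### 4.1 Making the planner overfit

Consider $n$ absorbing states, called cells, whose true occupancies are $\nu(j)$. Each action at a cell sets a production level, and the constraints require cell $j$ to produce $\nu(j)$ in total. If the model overestimates the occupancy of $j$, the planner chooses a level below one. If the model underestimates it, the planner chooses a level above one.

A further constraint charges $+1$ for low levels and $-1$ for high levels. Its model value and true value then differ by about $\sum_j|\hat\nu(j)-\nu(j)|$. Correctness therefore forces the model to be accurate in total variation, which costs a factor $n$.

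### 4.2 The role of the shifts

A Hadamard matrix spreads every production quota across all constraints. A common shift does not disturb the quotas, so $n$ can be of order $d$. Unequal shifts disturb a typical quota by about $\Delta/\sqrt d$, so $n$ can be of order $\sqrt d$. Conversely, Gaussian shifts hide individual samples from the dual variables well enough that nothing worse can happen.

## 5 Algorithm

For a reward $f$ and temperature $\theta>0$, the soft values in the model solve

$$\mathcal Q_f=f+\gamma\hat P\mathcal V_f,\qquad \mathcal V_f(s)=\theta\log\sum_a e^{\mathcal Q_f(s,a)/\theta}.$$

The value $\mathcal V_f(s)$ is the maximum over policies of discounted reward plus $\theta$ times discounted action entropy. It is attained by $\pi_f\propto e^{\mathcal Q_f/\theta}$ (Geist et al., 2019). Hence $\mathcal V_f$ is convex in $f$. It is smooth by the implicit function theorem, and its derivative in direction $l$ is $\hat V_l^{\pi_f}$.

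Let $0<\tau\le\min\{1,\Delta/16\}$ and set

$$U=\frac{32H}{\Delta},\quad \theta=\frac{\tau}{2H\log 3A},\quad \beta=\frac{\tau}{2d+U},\quad B(\lambda)=\beta\sum_i\Big(\frac{\lambda_i^2}{2}-\log\lambda_i\Big).$$

Write $f_\lambda=r+\sum_i\lambda_ic_i$. Let $\kappa_0=-\Delta/4$ in the relaxed setting and $\kappa_0=\Delta/4$ in the strict setting.

> **Algorithm 1** (inputs $N$ and $\varsigma\ge0$)
>
> 1. Draw $N$ samples from each state-action pair and form the empirical kernel $\hat P$.
> 2. Draw $Z\sim\mathcal N(0,I_d)$ and set $\kappa=\kappa_0\mathbf 1+\varsigma Z$.
> 3. Let $\hat\lambda$ minimize $\mathcal V_{f_\lambda}(\rho)-\lambda^\top(b+\kappa)+B(\lambda)$ over $(0,\infty)^d$.
> 4. Output the stationary policy $\hat\pi=\pi_{f_{\hat\lambda}}$.

The algorithm gives up if $\|\kappa\|_\infty>\Delta$ or if $\hat\pi$ is not a $\tau$-solution. It is thus a CE method with $\omega=0$. Define

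$$\operatorname{err}(\pi)=\max_{l\in\{r,c_1,\dots,c_d\}}|\hat V_l^\pi(\rho)-V_l^\pi(\rho)|.$$

**Theorem 1 (Guarantees for the planner).** *There is a stationary policy $\pi^\dagger$, independent of the samples, with the following property. If $\|\varsigma Z\|_\infty\le\Delta/16$ and $\operatorname{err}(\pi^\dagger)\le\Delta/8$, then $\|\hat\lambda\|_1\le U$ and $\hat\pi$ is a $\tau$-solution of (1). If also $\operatorname{err}(\hat\pi)\le\Delta/8$, then $\hat\pi$ is correct.*

The proof is in Appendix A.

## 6 Concentration Proofs

**Theorem 2.** *All three hypotheses of Theorem 1 hold with probability at least $1-\delta$ in each of the following cases, for a suitable $N$ of the stated order.*

*(a) $\varsigma=0$ and $\displaystyle N=\tilde O\Big(\frac{H^3}{\Delta^2}\min\Big\{d,\ S,\ \frac{H^{12}}{\Delta^4\tau^2}\Big\}\Big)$.*

*(b) $\displaystyle\varsigma=\frac{\Delta}{16\sqrt{2\log(8d/\delta)}}$ and $\displaystyle N=\tilde O\Big(\frac{\sqrt d\,H^3}{\Delta^2}+\frac{dSH^2}{\Delta}\Big)$.*

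*Proof sketch.* Fix one row of $\hat P$ and condition on the others. Each value function of $\hat\pi$ depends on that row only through $\hat\lambda$ and two scalars. Covering these parameters gives (a). For (b), we write $\hat\lambda$ as the minimizer of an empirical average of convex functions plus a Gaussian linear term. Removing one sample barely changes its density, so $\hat\lambda$ need not be covered. Appendix B gives the details.

## 7 Bounds with a Common Shift

**Theorem 3.** *In both feasibility settings, every $\delta$-correct, $\sqrt k$-accurate CE method with a common shift has*

$$N_{\rm tot}\ge c\,k\,\frac{SAH^3}{\Delta^2}.$$

*Algorithm 1 with $\varsigma=0$ is $\delta$-correct with $N_{\rm tot}=\tilde O(\min\{d,S\}\,SAH^3/\Delta^2)$.*

*Proof sketch.* The upper bound follows from Theorems 1 and 2(a). For the lower bound, simple auxiliary tasks first force absorbing states to be nearly absorbing in the model. Linear programming duality then shows that every $\tau$-solution behaves as in Section 4.1. The full proof is in Appendix C.

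Taking $k=\min\{d,S\}$, the two bounds match for inverse-polynomial $\tau$ satisfying (2). For $d\ge S$, the method needs order $S^2A$ samples to solve a single task.

Now fix $\gamma$ and $\epsilon$ in the relaxed setting, and let $\omega=0$. Choose the largest $k$ allowed by (2) and compare with Theorem 2(a). Whenever this $k$ is at least 64, the sample complexity at tolerance $\tau$ is

$$\tilde\Theta\big(SA\min\{d,\ S,\ \tau^{-2}\}\big).\tag{3}$$

In particular, a coarse planner in the empirical model needs only $\tilde O(SA)$ samples. It beats every exact common-shift planner, in every task-independent model, by a factor $\tilde\Omega(\min\{d,S\})$.

## 8 Bounds with General Shifts

**Theorem 4.** *In both feasibility settings, if $\Delta\le cH/k$, every $\delta$-correct, $k$-accurate CE method has*

$$N_{\rm tot}\ge c\sqrt k\,\frac{SAH^3}{\Delta^2}.$$

*If $\Delta\le H/(S\sqrt d)$, Algorithm 1 with Gaussian shifts is $\delta$-correct with $N_{\rm tot}=\tilde O(\sqrt d\,SAH^3/\Delta^2)$.*

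*Proof sketch.* The upper bound follows from Theorems 1 and 2(b). For the lower bound, we assign about $\sqrt k$ random Hadamard directions to cells. Spare states absorb the shift in all other directions. Appendix C proves this together with Theorem 3.

| Result | Relaxed | Strict | Type |
|---|---|---|---|
| Vaswani et al. (2022), $d=1$ | $1$ | $1$ | minimax |
| HasanzadeZonuzy et al. (2021) | $S$ | – | upper bound |
| Buckley et al. (2025) | $d$ | $d^3$ | upper bound |
| **Theorem 3**, common shift | $\min\{d,S\}$ | $\min\{d,S\}$ | tight for accurate CE |
| **Theorem 4**, any shift, $d\le S$, small $\Delta$ | $\sqrt d$ | $\sqrt d$ | tight for accurate CE |

*Table 1: The factor multiplying $SAH^3/\Delta^2$, up to logarithms.*

## 9 Discussion

The empirical model knows how feasible a task is long before its accurate solutions are feasible. Let $\hat\zeta$ be the Slater constant of the task in the empirical model.

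**Proposition 5.** *With $N=\tilde O(H^3/\epsilon^2)$ samples per pair, $|\hat\zeta-\zeta^*|\le\epsilon$ with probability at least $1-\delta$. If $0<\zeta^*\le H$, then $\tilde O(SAH^3/\zeta^{*2})$ samples yield a number in $[\zeta^*/2,\zeta^*]$ with probability at least $1-\delta$.*

The proof is in Appendix D. Since $\Delta\le\zeta$, not knowing the Slater constant does not increase the order of our strict bounds.

The relaxed empirical CMDP of Buckley et al. is (1) with $\kappa_i=-3\epsilon/8$ and $\omega=\epsilon/(8H)$. For $d\le S$ and $\epsilon\le cH/\sqrt d$, Theorem 3 shows that their factor $d$ is necessary once this problem is solved to the tolerance in (2). Their own iteration stops at tolerance $\epsilon/4$, and we claim no lower bound for that stopping rule. By (3), some accuracy assumption is unavoidable.

The lower bounds also require the estimator to be independent of the task, including $\rho$. They do not cover models chosen optimistically for a given task, or methods that add bonuses to the costs.

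## 10 Conclusion

Separating model estimation from accurate planning is free with at most one constraint, but has a polynomial price with many. The price is $\min\{d,S\}$ with a common shift, and $\sqrt d$ with the best shifts when $d\le S$ and $\Delta$ is small. Logarithmic dependence on $d$ at the optimal accuracy rate therefore requires leaving this class of methods. The rate for general shifts at coarse accuracy remains open.

## References

- Agarwal, Kakade, Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. COLT.
- Altman (1999). *Constrained Markov Decision Processes.*
- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning.*
- Bai, Bedi, Agarwal, Koppel, Aggarwal (2022). Achieving zero constraint violation for constrained reinforcement learning via primal-dual approach. AAAI.
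- Bassily, Nissim, Smith, Steinke, Stemmer, Ullman (2016). Algorithmic stability for adaptive data analysis. STOC.
- Buckley, Papathanasiou, Spanopoulos (2025). Primal-dual sample complexity bounds for constrained Markov decision processes with multiple constraints. arXiv:2503.06751.
- Chaudhuri, Monteleoni, Sarwate (2011). Differentially private empirical risk minimization. JMLR.
- Dann, Mansour, Mohri (2026). Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Preserving statistical validity in adaptive data analysis. STOC.
- Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS.
- Geist, Scherrer, Pietquin (2019). A theory of regularized Markov decision processes. ICML.
- HasanzadeZonuzy, Kalathil, Shakkottai (2021). Model-based reinforcement learning for infinite-horizon discounted constrained Markov decision processes. IJCAI.
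- Jin, Krishnamurthy, Simchowitz, Yu (2020). Reward-free exploration for reinforcement learning. ICML.
- Jin, Sidford (2020). Efficiently solving MDPs with stochastic mirror descent. arXiv:2008.12776.
- Kifer, Smith, Thakurta (2012). Private convex empirical risk minimization and high-dimensional regression. COLT.
- Li, Wei, Chi, Gu, Chen (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. NeurIPS.
- Vaswani, Yang, Szepesvári (2022). Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270.
- Wang (2026). Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562.

## Appendix A. Proofs for the Planner (proof of Theorem 1)

Let $\pi^*$ be a stationary optimal policy and let $\pi_c$ attain $\zeta^*$. In the relaxed setting take $\pi^\dagger=\pi^*$. In the strict setting take the stationary policy with occupancy $(1-\frac\epsilon{2H})\mu^{\pi^*}+\frac\epsilon{2H}\mu^{\pi_c}$. In both cases, omitting $\rho$,

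$$V_r^{\pi^\dagger}\ge V^*-\epsilon/2,\qquad V_{c_i}^{\pi^\dagger}\ge b_i+\kappa_0+\Delta/4.$$

Stationarity in step 3 gives

$$\hat V^{\hat\pi}_{c_i}-b_i-\kappa_i=\beta(1/\hat\lambda_i-\hat\lambda_i).\tag{4}$$

Discounted entropy lies in $[0,H\log A]$. So soft optimality and (4) give, for every $\pi$,

$$\hat V_r^\pi+\sum_i\hat\lambda_i(\hat V^\pi_{c_i}-b_i-\kappa_i)\le\hat V_r^{\hat\pi}+\theta H\log A+\beta d\le\hat V_r^{\hat\pi}+\tau.$$

This is the required bound on the objective. The policy $\pi^\dagger$ has margin at least $\Delta/16$ in (1), so the same inequality gives $\|\hat\lambda\|_1\le16(H+\tau)/\Delta\le U$. By (4), each violation is at most $\beta U\le\tau$.

If also $\operatorname{err}(\hat\pi)\le\Delta/8$, then

$$V^{\hat\pi}_{c_i}\ge b_i+\kappa_0-\Delta/4,\qquad V_r^{\hat\pi}\ge V_r^{\pi^\dagger}-\Delta/4-\tau\ge V^*-\epsilon.$$

Hence $\hat\pi$ is correct. ∎

## Appendix B. Concentration Proofs (proof of Theorem 2)

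The bound on $\varsigma Z$ fails with probability at most $\delta/4$. By Lemma 1 below, a stationary policy has $\operatorname{err}\le\Delta/8$ if each of its $d+1$ model value vectors $\hat V$ satisfies

$$|(\hat P-P)\hat V(s,a)|\le\sqrt{\frac{\eta_1}{H}\operatorname{Var}_{P(\cdot|s,a)}\hat V}+\eta_2\quad\text{for all }(s,a),\tag{5}$$

with $\eta_1\le cD^2$ and $\eta_2\le cD$. If (5) holds for a vector within $\varrho$ of $\hat V$ in sup norm, it holds for $\hat V$ with $\eta_2+3\varrho$ in place of $\eta_2$. We take $\varrho$ to be a small multiple of $D$.

**Freezing a row.** Fix $(s,a)$ and condition on all other rows of $\hat P$. Write $p$ and $\hat p$ for the true and empirical rows at $(s,a)$. In the *frozen model*, playing $(s,a)$ ends the episode with a prescribed payoff.

Let $v(f,u)\in\mathbb R^S$ be its soft optimal value for reward $f$ and payoff $u$. Let $\Psi_l(f,u,u')\in[0,H]^S$ be the ordinary value of the corresponding soft optimal policy, for reward $l$ and payoff $u'\in[0,H]$. Neither function depends on $\hat p$. By uniqueness of Bellman fixed points,

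$$\hat V_l^{\pi_f}=\Psi_l\big(f,\ \mathcal Q_f(s,a),\ \hat Q_l^{\pi_f}(s,a)\big).$$

Changing all arguments by $\iota$ in sup norm changes the soft action values by at most $H\iota$. It changes each action distribution by at most $2H\iota/\theta$ in $\ell_1$, and hence changes $\Psi_l$ by at most $3H^3\iota/\theta$.

For the fixed policy $\pi^\dagger$, the same construction has the single parameter $u'$. Bernstein's inequality on a grid of $u'$ gives (5) with $N=\tilde O(H^3/\Delta^2)$. By Theorem 1 we then have $\|\hat\lambda\|_1\le U$, so we need only consider $u\in[0,H(U+2)]$.

**Part (a).** Put $\iota=\varrho\theta/(3H^3)$. A grid on $\lambda$ gives an $\iota$-net of $\{f_\lambda:\lambda\ge0,\ \|\lambda\|_1\le U\}$ of size $(1+dU/\iota)^d$.

There is also a net of size $(d+1)^K$, where $K=\lceil(U/\iota)^2\log 4SA\rceil$. Indeed, $(f_\lambda-r)/U$ is a convex combination of $0,c_1,\dots,c_d$. By Hoeffding's inequality, some average of $K$ of these functions is within $\iota/U$ of it.

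Combine either net with grids for $u$ and $u'$, or alternatively cover all of $[0,H]^S$. We obtain a $\varrho$-net of the relevant value vectors that does not depend on $\hat p$. Bernstein's inequality and a union bound give (5) with $\eta_1=2HL/N$ and $\eta_2=HL/N+3\varrho$, where

$$L=\tilde O\big(\min\{d,\ S,\ (U/\iota)^2\}\big).$$

Since $U/\iota=\tilde O(H^6/(\Delta^2\tau))$, part (a) follows.

**Part (b).** Each $v_x(f_\lambda,u)$ is smooth and convex in $\lambda$. Its $i$th partial derivative is $W_i(x)$, where $W_i=\Psi_{c_i}(f_\lambda,u,0)$. For $\phi\in[0,H]$, let $\lambda(u,\phi)$ minimize

$$B(\lambda)+\sum_x\big(\rho(x)+\gamma\phi\,\hat p(x)\big)\,v_x(f_\lambda,u)+\sum_i\lambda_i\big(\phi\,c_i(s,a)-b_i-\kappa_i\big).\tag{6}$$

Let $\hat u=\mathcal Q_{f_{\hat\lambda}}(s,a)$ and $\hat\phi=H\hat\mu^{\hat\pi}(s,a)$. Splitting a trajectory at its plays of $(s,a)$ gives, with $W_i$ evaluated at $(\hat\lambda,\hat u)$,

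$$\hat V_{c_i}^{\hat\pi}(\rho)=\langle\rho,W_i\rangle+\hat\phi\,\big(c_i(s,a)+\gamma\langle\hat p,W_i\rangle\big).\tag{7}$$

So (4) says that $\hat\lambda$ is stationary for (6) at $(\hat u,\hat\phi)$. Thus $\hat\lambda=\lambda(\hat u,\hat\phi)$.

The function (6) is $\beta$-strongly convex, and its gradient is Lipschitz in $(u,\phi)$ with a constant polynomial in the parameters. The same is therefore true of $\lambda(u,\phi)$ as a function of $(u,\phi)$. Hence a fixed grid of polynomially many triples $(u,u',\phi)$ contains, for each $l$, a point at which $\Psi_l$ and all $\gamma\phi W_i$ are within $\varrho$ of their values for $\hat\pi$.

For every grid point and every $l$, divide (6) by $\varsigma$ and apply Lemma 2 with

$$F_x(\lambda)=\gamma\phi\,v_x(f_\lambda,u)/\varsigma,\qquad \psi(\lambda)=\Psi_l(f_\lambda,u,u')/H.$$

Its gradient condition holds because $\|\nabla F_x\|_2\le\sqrt dH^2/\varsigma$.

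It remains to bound the quantity $\Gamma$ of that lemma at the chosen grid point. There $0\le\gamma\phi W_i\le H^2$, and (7) gives $\langle\hat p,\gamma\phi W_i\rangle\le H+\varrho$. With high probability $p(x)\le2\hat p(x)+\tilde O(1/N)$ for all $x$. Since $N$ exceeds $SH$ by the required logarithmic factor, $\langle p,\gamma\phi W_i\rangle=O(H)$. Therefore $\Gamma^2=O(dH^3/\varsigma^2)$.

A union bound now gives (5) with

$$\eta_1=\tilde O\Big(\frac HN+\frac{dH^4}{\Delta^2N^2}\Big),\qquad \eta_2=\tilde O\Big(\frac{dSH}{N}\Big)+3\varrho.$$

Both are small enough for the stated $N$. ∎

**Lemma 1.** *Let $\pi$ be stationary and $l$ take values in $[0,1]$. If $\hat V=\hat V_l^\pi$ satisfies (5), then $|\hat V(\rho)-V_l^\pi(\rho)|\le H(3\sqrt{\eta_1}+2\eta_1+2\eta_2)$.*

*Proof.* Let $\mu,\nu$ be the true occupancies of $\pi$, and put $E=\gamma\langle\mu,|(\hat P-P)\hat V|\rangle$. By the simulation identity, the error is at most $HE$.

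Let $\hat Q=l+\gamma\hat P\hat V$. The flow equation and Jensen's inequality give $\gamma\langle\mu,P\hat V^2\rangle\le\langle\nu,\hat V^2\rangle\le\langle\mu,\hat Q^2\rangle$. Hence

$$\gamma^2\langle\mu,\operatorname{Var}_P\hat V\rangle\le\langle\mu,\hat Q^2-(\gamma P\hat V)^2\rangle\le2H(1+E).$$

By (5) and Cauchy–Schwarz,

$$E\le\sqrt{2\eta_1(1+E)}+\eta_2\le\sqrt{2\eta_1}+\eta_1+E/2+\eta_2.$$

Rearranging proves the lemma. ∎

**Lemma 2 (Noisy convex minimization generalizes).** *Let $\hat p$ be the empirical distribution of $N$ independent samples from a distribution $p$ on $[S]$, and let $Z\sim\mathcal N(0,I_d)$ be independent of them. Let $F_0,\dots,F_S$ be $C^2$ convex functions on $\mathbb R^d$. With any $\beta>0$ in $B$, let $\hat\lambda$ minimize*

$$B(\lambda)+F_0(\lambda)+\sum_{x=1}^S\hat p(x)F_x(\lambda)-Z^\top\lambda.$$

*Put $L=C\log(4/\delta)\log(2SN)$ and assume $\|\nabla F_x\|_2\le N/L$ for $x\ge1$. For a measurable map $\lambda\mapsto\psi(\lambda)\in[0,1]^S$, define*

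$$\sigma(\lambda)^2=\operatorname{Var}_p\psi(\lambda),\qquad \Gamma(\lambda)^2=\sum_xp(x)\|\nabla F_x(\lambda)\|_2^2.$$

*Then, with probability at least $1-\delta$,*

$$|\langle\hat p-p,\psi(\hat\lambda)\rangle|=O\Big(\sigma(\hat\lambda)\sqrt L\Big(\frac1{\sqrt N}+\frac{\Gamma(\hat\lambda)}N\Big)+\frac{S(d+L)}N\Big).$$

*Proof.* **Stability of the density.** For a vector of counts $m\ge0$, put

$$J_m=\nabla B+\nabla F_0+\frac1N\sum_xm_x\nabla F_x.$$

By strong convexity and the barrier, $J_m$ is a diffeomorphism from $(0,\infty)^d$ onto $\mathbb R^d$. So $J_m^{-1}(Z)$ has density $g_m=\varphi(J_m)\det\nabla J_m$, where $\varphi$ is the standard Gaussian density.

Fix $x$ with $m_x\ge4$ and put $\xi=\nabla F_x/N$. Convexity gives $0\preceq m_x\nabla\xi\preceq\nabla J_m$. Hence, for $|t|\le m_x/2$,

$$\Big|\log\frac{g_{m+te_x}}{g_m}+t\langle J_m,\xi\rangle+\frac{t^2\|\xi\|_2^2}{2}\Big|\le\frac{2d|t|}{m_x}.\tag{8}$$

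Each ratio $g_{m+te_x}/g_m$ has mean one under $g_m$. By Markov's inequality, outside a set of $g_m$-measure $Ne^{-L}$, the ratio is at most $e^L$ for all integers $|t|\le m_x/2$. On the remaining set, use both signs of $t=\min\{\lceil\sqrt L/\|\xi\|_2\rceil,\lfloor m_x/2\rfloor\}$ in (8). This gives

$$|\langle J_m,\xi\rangle|=O\big(\sqrt L\|\xi\|_2+(d+L)/m_x\big).$$

Taking $t=-1$ in (8) then yields

$$\Big|\log\frac{g_{m-e_x}}{g_m}\Big|\le\varepsilon_x:=C_1\Big(\frac{\sqrt L\,\|\nabla F_x\|_2}{N}+\frac{d+L}{m_x}\Big).\tag{9}$$

The same argument applies starting from $m-e_x$. So the set where (9) fails has measure at most $Ne^{-L}$ under both densities.

**Removing rare points.** Call $x$ *heavy* if $Np(x)\ge C_2(d+L)$, for a large constant $C_2$. By Chernoff's bound, with probability at least $1-2Se^{-L}$ the counts are *typical*: heavy counts lie in $[Np(x)/2,\,2Np(x)]$, and all other counts are at most $2C_2(d+L)$. For typical counts, $\varepsilon_x\le1$ at every heavy point.

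Obtain $\psi'$ from $\psi$ by subtracting its conditional mean on the heavy points and setting it to zero elsewhere. Then $\langle p,\psi'\rangle=0$ and $\langle p,\psi'^2\rangle\le\sigma^2$. For typical counts,

$$\langle\hat p-p,\psi\rangle=\langle\hat p,\psi'\rangle+O(S(d+L)/N).$$

**A moment bound.** Let $X_1,\dots,X_N$ be the samples and $m$ their counts. Put $j=\lceil\log(4/\delta)\rceil$. For a large constant $K$, define the following functions of $\lambda$:

$$Y_i=\frac{\psi'_{X_i}}{K\big(\sigma\sqrt{NL}+\sigma\Gamma\sqrt L+S(d+L)\big)},\qquad T=\sum_iY_i.$$

We have $|Y_i|\le1/(2j)$. For typical counts, Cauchy–Schwarz gives $j\sum_iY_i^2+\sum_i\varepsilon_{X_i}|Y_i|=O(1/K)$.

For fixed $\lambda$, the variable $Y_i$ has mean zero and is independent of the other samples. Therefore

$$\mathbb E\,T(\hat\lambda)^{2j}=\sum_i\mathbb E\int Y_i\Big[T^{2j-1}g_m-(T-Y_i)^{2j-1}g_{m-e_{X_i}}\Big]d\lambda.$$

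Atypical counts and failures of (9) contribute at most $2N^{2j}(2S+N)e^{-L}\le1/2$. In every other term with $Y_i\ne0$, we have $|g_m-g_{m-e_{X_i}}|\le2\varepsilon_{X_i}g_m$. Also $(|T|+|Y_i|)^{h}\le3(1+T^{2j})$ for $0\le h\le2j$. The remaining integrands therefore sum to at most

$$6\Big(j\sum_iY_i^2+\sum_i\varepsilon_{X_i}|Y_i|\Big)(1+T^{2j})\,g_m\le\tfrac12(1+T^{2j})\,g_m.$$

Thus $\mathbb E\,T(\hat\lambda)^{2j}\le2$, and $\Pr(|T(\hat\lambda)|>3)\le\delta/2$. This proves the lemma. ∎

## Appendix C. Lower Bounds (proof of Theorems 3 and 4)

Case I refers to Theorem 3, with $\Lambda=\sqrt k$. Case II refers to Theorem 4, with $\Lambda=k$.

In this appendix we divide values, thresholds, $\kappa$ and $\tau$ by $H$, and put $z=\zeta/H$. In both settings $D$ and $z$ are at most small constants, and

$$D\le z/50,\qquad z\epsilon/H\le D,\qquad \|\kappa\|_\infty\le D,\qquad \tau\le D^3/\Lambda.$$

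A correct policy violates each constraint by at most $D$. Every task below has Slater constant at least $z$. Tasks with fewer than $d$ constraints are padded with the vacuous constraint $c_i\equiv1$, $b_i=0$. We may use rewards and costs in $[-\frac12,\frac12]$, since adding a constant only translates values.

### C.1 The kernels and the reduction

Let $m$ be the largest power of two at most $k/4$. Let $W$ be the Sylvester–Hadamard matrix of order $m$.

- **Case I.** Let $M=\binom{W}{-W}$ and $n=m-2$.
- **Case II.** Let $M$ be $W$ without its all-ones column, with the other columns in uniformly random order. Let $n$ be the largest even integer at most $\sqrt{m-1}$.

One column of $M$ is labelled $0$, the next $n$ are labelled by *cells*, and the rest by *spare states*. The columns are orthogonal to each other and to $\mathbf 1$. In both cases,

$$\sigma\mathbf 1+M\xi\ge0\quad\Longrightarrow\quad\|\xi\|_\infty\le\sigma\ \text{ and }\ \|\xi\|_1\le\Lambda\sigma.\tag{10}$$

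For the first bound, take inner products with the nonnegative vectors $\mathbf 1\pm M_{\cdot j}$. This also gives the second bound in Case II. In Case I, use $\|\xi\|_1\le\|W\xi\|_2\le\sqrt m\,\sigma$.

The coordinates of $\kappa$ indexed by the rows of $M$ can be written as $\xi_*^\circ\mathbf 1+M\xi^\circ$, with $|\xi_*^\circ|\le D$ and $\|\xi^\circ\|_2\le D$. In Case I, $\xi^\circ=0$. In Case II, the column order is independent of $\kappa$, so the mean of $\sum_{\text{cells }j}|\xi^\circ_j|$ is at most $nD/\sqrt{m-1}\le D$. Hence, with probability at least $15/16$,

$$\sum_{\text{cells }j}|\xi_j^\circ|\le16D.\tag{11}$$

The cells, the spare states and two further states $x_0,x_*$ are absorbing under every action. The remaining states, at least $S/2$ of them, are *sources*. Put $p=1/(7\gamma H)$. From source $s$, action $a$ stays at $s$ with probability $1-p$ and moves to cell $j$ with probability $p\,q_{s,a}(j)$.

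The cells are paired. On each pair, $q_{s,a}$ takes the values $(1\pm\eta)/n$, in an order set by an unknown sign. The parameter $\eta\le1/2$ is chosen below.

*Proof of the lower bounds.* Fix a kernel of this family. Lemmas 3 and 5 use at most $3SA$ tasks. The estimator does not see the task, so we can run the planner on all of them with the same $(\hat P,\kappa)$. With probability at least $7/8$, all answers are correct and (11) holds. Lemma 5 then gives estimates $\hat q_{s,a}$, computed from $\hat P$ alone, such that

$$\|\hat q_{s,a}-q_{s,a}\|_1\le C_0D\quad\text{for every source pair }(s,a).$$

Here $C_0$ is an absolute constant that does not depend on $\eta$.

Set $\eta=8C_0D$, and decode each sign by comparing $\hat q_{s,a}$ on its two cells. A wrong sign contributes at least $2\eta/n$ to the $\ell_1$ error. So on the event above at most $1/8$ of the signs are wrong, and the expected fraction of wrong signs is at most $1/4$.

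Now draw the signs uniformly. By the two-point testing bound, flipping one sign changes the law of the estimator's transcript by at least $1/2$ in total variation, on average over sign vectors and over the flipped sign. By Pinsker's and Jensen's inequalities, the average KL divergence is at least $1/2$.

By the chain rule, this divergence equals the expected number of queries to the affected pair times

$$\frac{2p\eta}{n}\log\frac{1+\eta}{1-\eta}\le\frac{5p\eta^2}{n}.$$

Averaging over the at least $SA/2$ source pairs gives

$$N_{\rm tot}\ge\frac{SAn}{20p\eta^2}\ge c\,n\,\frac{SAH^3}{\Delta^2}.$$

Finally, $n$ is of order $k$ in Case I and of order $\sqrt k$ in Case II. ∎

### C.2 Controlling an arbitrary model

Define the *leak* $\ell(x,a)=\gamma H(1-\hat P(x|x,a))$. The word "absorbing" always refers to the true kernel.

**Lemma 3.** *There are at most $2SA$ tasks such that correct answers to all of them imply $\ell\le1/2$ at every pair, and $\ell\le20D$ at every pair with an absorbing state.*

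*Proof.* Let $\ell^*=\max\ell$. Consider a model occupancy $\hat\mu$ started at $x$, and put $h=1-\hat\nu(x)$. The flow equation for the complement of $x$ gives $h\ge\hat\mu(x,a)\ell(x,a)/H+h(\gamma-\ell^*/H)$. Equivalently,

$$\hat\mu(x,a)\,\ell(x,a)\le(1+\ell^*)\,h.\tag{12}$$

For each $(x,a)$, use the task that starts at $x$, has zero reward, and requires $\mu(x,a)\ge7/8-z$. Always playing $a$ has margin at least $z$. Any returned policy has $\hat\mu(x,a)\ge7/8-z-2D\ge3/4$, and so $h\le1/4$. At a pair attaining $\ell^*$, (12) gives $\ell^*\le1/2$.

For absorbing $x$, use a second task started at $x$. Its reward $r$ is the indicator of playing an action other than $a$ at $x$. Its constraint is $\langle\mu,c_1\rangle\ge1-z$, where $c_1=\mathbf 1_x-2zr$. The optimal reward is $1/2$.

A correct answer has $1/2-\epsilon/H\le\langle\mu,r\rangle\le0.51$, and therefore $\langle\mu,c_1\rangle\le1-z+2D$. In the model, $\langle\hat\mu,c_1\rangle\ge1-z-2D$. For each stationary component, and hence for the mixture, $\hat\mu(x,\cdot)\le\mu(x,\cdot)$. Thus

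$$(1-2z)h\le\langle\mu-\hat\mu,c_1\rangle\le4D.$$

So $h\le5D$ and $\hat\mu(x,a)\ge0.49-h\ge0.4$. Now (12) gives $\ell(x,a)\le20D$. ∎

We assume these bounds from now on. By the flow equation, every policy satisfies

$$\hat\nu(x)\ge\tfrac23\rho(x)\ \text{ for all }x,\qquad \hat\nu(x)\ge(1-20D)\rho(x)\ \text{ for absorbing }x.\tag{13}$$

### C.3 The main task

Fix a source pair $(s_0,a_0)$ and write $q=q_{s_0,a_0}$. Let $\rho$ put mass $1/16$ on $s_0$, $1/2$ on $x_0$ and $1/4$ on $x_*$. It spreads $1/16$ evenly over the cells and $1/8$ evenly over the spare states.

Let $\nu^0$ and $\hat\nu^0$ be the true and model state occupancies of the policy that always plays $a_0$. For a cell $j$,

$$\nu^0(j)=\frac1{16n}+\frac{q(j)}{128}\in\big[\rho(j),\,1.2\rho(j)\big].\tag{14}$$

Set $\alpha=2000D$ and $w=\min\{1/64,\ 1/(768z\Lambda)\}$. Then $zw\ge D/\Lambda$, and (2) gives

$$\omega\le64Dw,\qquad \tau\le zwD^2.\tag{15}$$

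At a cell, action $a$ has *type* $\min\{a,4\}$, with the following attributes.

| type | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| level | $0$ | $1-\alpha$ | $1+\alpha$ | $2$ |
| sign | $+1$ | $+1$ | $-1$ | $-1$ |
| reward | $0$ | $w$ | $w$ | $0$ |

Define the following functions, each equal to zero where not specified, and their targets.

- For a cell $j$, $f_j(j,a)$ is the level of $a$, and $t_j=\nu^0(j)$.
- For a spare state $j$, $f_j(j,a)$ is $+1$ for $a=1$ and $-1$ otherwise, and $t_j=0$.
- The function $f_0$ equals the sign of the action at every cell, and $f_0(x_0,1)=1$. Its target is $t_0=1/4$.
- The function $f_*(x_*,a)$ is $+1$ for $a=1$ and $-1$ otherwise.

Outside the cells, the reward is $-f_*/2$ at $x_*$, is $-1/2$ for actions other than $a_0$ at every source, and is zero elsewhere. Put

$$\xi_j(\mu)=\tfrac18\big(\langle\mu,f_j\rangle-t_j\big),\qquad \xi_*(\mu)=4z\langle\mu,f_*\rangle.$$

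The constraints are

$$\xi_*(\mu)\,\mathbf 1+M\xi(\mu)\ge0.\tag{16}$$

Their costs lie in $[-\frac12,\frac12]$. To check the Slater constant, play $a_0$ at sources and action 1 at $x_*$. Mix actions 2 and 3 equally at cells, and actions 1 and 2 equally elsewhere. This policy has $\xi=0$ and $\xi_*=z$.

**Lemma 4 (Structure of solutions).** *Let $\hat\mu$ be the model occupancy of any $\tau$-solution for the main task. Then*

$$\|\xi(\hat\mu)-\xi^\circ\|_1\le D,\qquad \xi_*(\hat\mu)\le2D.$$

*Moreover, there is a set of* bad *pairs of $\hat\mu$-mass at most $D$ with two properties. It contains every source pair with $a\ne a_0$. At each cell, any two actions that are not bad have equal or adjacent types.*

*Proof.* **Step 1: all constraints can be made tight.** Consider the model occupancies $\mu$ satisfying

$$\xi(\mu)=\xi^\circ,\qquad \xi_*(\mu)=\xi_*^\circ.\tag{17}$$

They are feasible for (1). Given any state distribution satisfying (13), equations (17) prescribe the following.

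- At each cell, a mean level in $(0,2)$. This uses (14), and in Case II also $D\le c/k$.
- At each spare state and at $x_*$, a probability in $(0,1)$ for action 1. This uses $D\le z/50$, and in Case II also $D\le c/k$.
- At $x_0$, once the cell actions are fixed, a probability in $(0,1)$ for action 1. Indeed, the cells have total mass at most $1/8+20D$, so the prescribed mass of $(x_0,1)$ lies in $(0.1,0.4)$.

Map a stationary policy to the policy that meets these prescriptions for its model state occupancy. Use actions 1 and 4 at cells, $a_0$ at sources, and actions 1 and 2 elsewhere. This map is continuous, so Brouwer's theorem gives a fixed point. Its occupancy satisfies (17).

**Step 2: the multipliers are small.** Let $\mu^\circ$ maximize $\langle\mu,r_p\rangle$ subject to (17). By linear programming duality, there are multipliers $y_j,y_*$ such that $\mu^\circ$ is optimal in the unconstrained model for the reward

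$$R=r_p+\sum_jy_jf_j+y_*f_*.$$

Let $R_0$ be the same reward with $r$ in place of $r_p$. Let $v$ be the optimal model value for $R$, divided by $H$. The Bellman gap

$$G(x,a)=v(x)-R(x,a)-\gamma H\big(\hat Pv(x,a)-v(x)\big)$$

is nonnegative. It satisfies $\langle\mu,G\rangle=\langle\mu^\circ-\mu,R\rangle$ for every model occupancy $\mu$, and so vanishes on the support of $\mu^\circ$.

Put $\chi=\omega+40D\|v\|_\infty$. By Lemma 3, at absorbing states,

$$|G(x,a)-v(x)+R_0(x,a)|\le\chi.\tag{18}$$

So any action that $\mu^\circ$ uses there maximizes $R_0(x,\cdot)$ up to $2\chi$.

By Step 1, $\mu^\circ$ uses both action 1 and another action at $x_0$, at $x_*$ and at each spare state. Hence $|y_0|\le2\chi$, $|y_*-\frac12|\le\chi$, and $|y_j|\le\chi$ for spare $j$.

At a cell $j$, it uses a level at least $1-\alpha$ and a level at most $1+\alpha$. Comparing these with levels $0$ and $2$ respectively gives $(1-\alpha)|y_j|\le w+6\chi$.

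The optimal value is at most $\max R$ and at least the value of the myopic policy. Therefore

$$\|v\|_\infty\le\max_x\big|\max_aR(x,a)\big|\le5w+27\chi.$$

Substitute the definition of $\chi$ and use (15). For small $D$ we obtain

$$\|v\|_\infty\le6w,\qquad\chi\le304Dw,\qquad\max_j|y_j|\le3w,\qquad\tfrac14\le y_*\le1.$$

**Step 3: the output is nearly tight.** Put $\sigma=\xi_*(\hat\mu)-\xi^\circ_*+\tau$. Near-feasibility and (10) give $\sigma\ge0$ and $\|\xi(\hat\mu)-\xi^\circ\|_1\le\Lambda\sigma$. Near-optimality against $\mu^\circ$ gives

$$0\le\langle\hat\mu,G\rangle\le\tau+24w\Lambda\sigma-\frac{y_*(\sigma-\tau)}{4z}\le\frac\tau z-\frac\sigma{32z}.$$

Hence $\sigma\le32\tau$, which proves the two displayed claims of the lemma. By (15), also $\langle\hat\mu,G\rangle\le wD^2$. Call a pair bad if $G\ge wD$. The bad pairs have mass at most $D$.

**Step 4: which pairs are bad.** At a source with $a\ne a_0$, the bound $\ell\le1/2$ gives

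$$G(s,a)\ge G(s,a)-G(s,a_0)\ge\tfrac12-2\omega-2\|v\|_\infty\ge\tfrac14.$$

At a cell, take two actions whose types differ by at least two, and a third action of intermediate type. The third level is a convex combination of the first two. From the table, its reward exceeds the same combination of their rewards by at least $\alpha w$. By (18) and $|y_0|\le2\chi$, that combination of their gaps is at least $\alpha w-6\chi\ge wD$. So one of the two actions is bad. ∎

**Lemma 5 (Correctness forces accuracy in total variation).** *If (11) holds and some $\tau$-solution for the main task is correct, then $\hat q(j)=128\hat\nu^0(j)-8/n$ satisfies $\|\hat q-q\|_1=O(D)$.*

*Proof.* Let $\mu$ and $\hat\mu$ be the true and model occupancies of the solution. Let $\bar\pi(a|x)$ be the average of the action probabilities of its stationary components.

For each component $\pi$, the simulation identity gives

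$$\|\hat\nu^\pi-\hat\nu^0\|_1\le2\sum_x\sum_{a\ne a_0}\hat\mu^\pi(x,a)\big(\ell(x,a)+\ell(x,a_0)\big).$$

By Lemmas 3 and 4, the average of this over components is $O(D)$. In the true kernel, the analogous sum involves only $x=s_0$, where $\mu^\pi(s_0,a)\le\frac32\hat\mu^\pi(s_0,a)$ by (13). Consequently,

$$\|\hat\mu-\hat\nu^0\bar\pi\|_1=O(D),\qquad\|\mu-\nu^0\bar\pi\|_1=O(D).\tag{19}$$

Let $u_j$, $\psi_j$ and $h_j$ be the mean level, the mean sign and the probability of a bad action under $\bar\pi$ at cell $j$. Sums over $j$ below run over cells. By Lemma 4, (11) and (19),

$$\sum_j|\hat\nu^0(j)u_j-\nu^0(j)|=O(D),\qquad\sum_j\hat\nu^0(j)h_j=O(D).\tag{20}$$

We claim that

$$(1-u_j)\psi_j\ge|1-u_j|-2\alpha-2h_j.\tag{21}$$

If the actions that are not bad have types in $\{2,3\}$, then $|1-u_j|\le\alpha+h_j$, and (21) follows. If they have types in $\{1,2\}$, then $\psi_j\ge1-2h_j$ and $1-u_j\ge-h_j$. The first of these gives (21) when $u_j\le1$, and the second gives it when $u_j>1$. The case $\{3,4\}$ is symmetric.

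Multiply (21) by $\hat\nu^0(j)$, sum over cells and use (20):

$$\sum_j\big(\hat\nu^0(j)-\nu^0(j)\big)\psi_j\ge\sum_j|\hat\nu^0(j)-\nu^0(j)|-O(D).$$

Also $\hat\nu^0(x_0)-\nu^0(x_0)\ge-10D$ by (13). Together with (19), this gives

$$\langle\hat\mu-\mu,f_0\rangle\ge\sum_j|\hat\nu^0(j)-\nu^0(j)|-O(D).\tag{22}$$

It remains to bound the left side from above. Let $\psi_*$ be the mean of $f_*$ under $\bar\pi(\cdot|x_*)$. Lemma 4 and (19) give $4z\hat\nu^0(x_*)\psi_*\le O(D)$. Since $\hat\nu^0(x_*)\ge1/5$, we get $\xi_*(\mu)=z\psi_*\le O(D)$.

The solution is correct, so $\mu$ violates (16) by at most $D$. By (10),

$$\xi_0(\mu)\ge-\xi_*(\mu)-D\ge-O(D).$$

Lemma 4 gives $\xi_0(\hat\mu)\le2D$. So the left side of (22), which equals $8(\xi_0(\hat\mu)-\xi_0(\mu))$, is at most $O(D)$. Equation (14) completes the proof. ∎

The distribution $\rho$ does not depend on $q$. Hence $\hat q$ is a function of $\hat P$ alone, as Section C.1 requires.

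## Appendix D. Estimating the Slater Constant (proof of Proposition 5)

Apply the fixed-policy argument of Appendix B to a stationary policy attaining $\zeta^*$. This gives $\hat\zeta\ge\zeta^*-\epsilon$.

By the minimax theorem, there is a probability vector $\lambda$, independent of the samples, such that

$$\zeta^*=\max_\pi V_l^\pi(\rho)-\lambda^\top b,\qquad l=\sum_i\lambda_ic_i.$$

Let $\pi_l$ be the soft optimal model policy at temperature $\min\{1,\epsilon\}/(2H\log3A)$. The proof of Theorem 2(a), applied to the single reward $f=l$, needs only the grids for $u$ and $u'$. With $N=\tilde O(H^3/\epsilon^2)$ it gives $\hat V_l^{\pi_l}(\rho)\le V_l^{\pi_l}(\rho)+\epsilon/2$. Hence

$$\hat\zeta\le\max_\pi\hat V_l^\pi(\rho)-\lambda^\top b\le\hat V_l^{\pi_l}(\rho)+\epsilon/2-\lambda^\top b\le\zeta^*+\epsilon.$$

For the second claim, run this estimate with accuracy $\epsilon_j=2^{-j}H$ and failure probability $2^{-j}\delta$, for $j=1,2,\dots$. Stop as soon as $\hat\zeta\ge3\epsilon_j$, and return $\hat\zeta-\epsilon_j$. If all estimates are accurate, the output lies in $[\zeta^*/2,\zeta^*]$, and the procedure stops by the first $j$ with $\epsilon_j\le\zeta^*/4$. Summing the geometrically growing costs gives the stated bound. ∎
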